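# Robust Memorization with Conditional Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ReLU network with conditional computation can recall any of $n$ memorized patterns in $O(\log n)$ operations, provided that the pattern is presented exactly. We ask how many operations are needed under adversarial noise. For patterns in $\mathbb R^p$, standard search structures suggest a cost of order $p\log n$. We show that $O(p+\log n)$ operations suffice to decide which of $n$ disjoint Euclidean balls contains the input, whatever the radii and however small the gaps. When the noise radius is $\rho<1$ times half the minimum distance between patterns, the optimal cost is $\Theta(\rho^2p+\min\{n,p\}+\log n)$ in the worst case, and $\Theta(\rho^2p+\log n)$ for Gaussian patterns. Our main tool locates a point among $N$ dyadic cubes of arbitrary sizes with $O(p+\log N)$ comparisons. It also finds an approximate nearest neighbor of any input in $O(p+\log n)$ operations. These networks can have size exponential in $p$. If branches may rejoin and $p\ge\log^3n$, we obtain polynomial size with $O(p\log p)$ operations.

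## 1 Introduction

### 1.1 Conditional Computation

A network with conditional computation decides, while processing an input, which of its parts to evaluate [1, 2]. Its cost is therefore the number of operations performed on one input, which can be far below its size. Koyuncu [3] determined how this cost grows with the number of memorized patterns. Any $n$ distinct patterns in $\mathbb R^p$, with outputs in $\mathbb R^r$, can be recalled in $O(rp+p^2\log n)$ operations, and generic data require $\log_2(n/p)$ operations. Unconditional networks need $\Omega(\sqrt n)$ operations [4]. The optimal dependence on $p$ was left open in [3].

These guarantees concern exact copies of the patterns. A memory is more useful if it also responds to a corrupted copy. We therefore ask: *how many operations does recall take when the input is only known to lie in a ball around its pattern?*

The construction in [3] repeatedly halves the dataset by hyperplanes. It does not extend to this setting, since a hyperplane that halves the centers will usually cut through the balls. Even when it does not, evaluating one hyperplane per level costs order $p\log n$ operations.

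### 1.2 Robust Memorization and Proximity Search

Robust memorization has been studied for unconditional networks [5–8]. The known lower bounds grow with the noise radius and reach $\Omega(\sqrt{np})$ weights as the balls come close to touching [5, 8]. The quantity $\rho^2p$, which will appear in our bounds, also arises there as the dimension to which noisy inputs can be projected [7, 8].

For conditional networks, the closest results come from computational geometry. One can locate the input in the arrangement of hyperplanes that separate pairs of balls. This takes $O(p^3\log n)$ time [9]. With randomization, it takes nearly $O(p\log n)$ linear tests, each involving $p$ coordinates [10].

Alternatively, one can search for an approximate nearest neighbor. Approximate Voronoi diagrams reduce this task to a search among dyadic cubes, which takes $O(p\log n)$ time for a fixed accuracy [11, 12]. For a single radius, the bucketing method of [12] takes $O(p)$ time using rounding and hashing, neither of which is an operation of a conditional network. Recent work also considers doubling spaces [13] and trees fitted to a query distribution [14]. We know of no earlier $O(p+\log n)$ bound for arbitrary disjoint balls, or for approximate nearest neighbors among arbitrary real points.

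### 1.3 Scope, Main Results, and Organization

Section 2 gives the model. Section 3 shows that a point can be located among $N$ dyadic cubes with $7p+5\log N$ comparisons. Section 4 uses this to recall from $n$ arbitrary disjoint balls in $O(p+\log n+r)$ operations. It also treats approximate nearest neighbors and networks of polynomial size. Section 5 contains the converse results and determines the optimal cost, up to absolute constants, for every $n$, $p$, and noise level. Section 6 concludes the paper, and the longer proofs appear in the appendices.

As in [3], we count operations on real numbers, and the network may depend on the dataset in any way. All networks are deterministic and must be correct for every admissible noise vector. We do not consider training.

**Notation:** We write $\phi(t)=\max\{0,t\}$, and $\log$ has base $2$. The norm $\|\cdot\|$ is Euclidean, and $\|\cdot\|_\alpha$ is the $\ell_\alpha$ norm. The restriction of a vector $v$ to a set $S$ of coordinates is $v_S$. Balls are closed. Implied constants are absolute unless we say otherwise.

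## 2 System Model

### 2.1 Conditional Networks

We use the model of [3], with the biases written explicitly. A *conditional network* is a finite rooted binary tree. Each vertex holds a list of neurons
$$v\leftarrow\phi(\beta_0+\beta_1v_1+\cdots+\beta_sv_s),$$
where each $v_j$ is an input coordinate or a neuron evaluated earlier on the path from the root. An internal vertex ends with a test that selects one of its children. The test compares an input coordinate or an earlier neuron with a constant, using one of $<,\le,=,\ne,\ge,>$. Each leaf names $r$ neurons on its path as the output.

When discussing size, we also consider *merging networks*. Here the tree is replaced by a directed acyclic graph, and neurons write into variables that may be reassigned. This allows one if-else block to follow another. The *size* is the total number of vertices, weights, and biases. Unfolding a merging network gives a conditional network that performs the same operations on every input.

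### 2.2 The Cost of Robust Recall

A test costs one operation. A neuron with $s$ inputs costs $2s+1$ operations: $s$ multiplications, $s$ additions, and a comparison. Thus a halfspace test costs at most $2p+2$, and a constant output costs $r$. A signed intermediate value $t$ can be stored as $(\phi(t),\phi(-t))$ with constant overhead.

A *dataset* consists of $n\ge2$ distinct patterns $x_1,\dots,x_n\in\mathbb R^p$ and non-negative desired outputs $d_1,\dots,d_n\in\mathbb R^r$. Its *separation* is $\delta=\min_{i\ne j}\|x_i-x_j\|$.

**Definition 1.** Let $0\le\rho<1$. A network *recalls a dataset $\rho$-robustly at cost $T$* if, whenever $\|x-x_i\|\le\rho\delta/2$, it outputs $d_i$ after at most $T$ operations. We denote by $T(n,p,\rho)$ the smallest cost that conditional networks can achieve for every dataset of $n$ patterns in $\mathbb R^p$ with scalar outputs.

The case $\rho=0$ is the problem of [3]. At $\rho=1$, two of the balls would touch.

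## 3 Locating a Point among Dyadic Cubes

A *dyadic interval* has the form $[a2^t,(a+1)2^t)$ with $a,t\in\mathbb Z$. Any two dyadic intervals are nested or disjoint. A *dyadic cube* is a product $Q=Q_1\times\cdots\times Q_p$ of dyadic intervals of equal length.

The usual search among $N$ such cubes takes $O(\log N)$ steps, each of which tests membership in a cell and so examines all $p$ coordinates [11, 15]. We examine only one coordinate per step. A step then need not eliminate any cube, so we also count the partial verification of a cube as progress.

**Theorem 1.** *For any $N$ dyadic cubes in $\mathbb R^p$, there is a decision tree that determines which of them contain the input $x$, using at most $7p+5\log N$ comparisons of a coordinate of $x$ with a constant.*

*Proof.* Choose $t$ so that all the cubes lie in $[-2^t,2^t)^p$. With two comparisons per coordinate, we either find that $x$ lies outside this set and stop, or place each $x_j$ in $[-2^t,0)$ or $[0,2^t)$. From then on, we maintain dyadic intervals $I_j\ni x_j$ and a list of *undecided* cubes.

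Call coordinate $j$ *open* for $Q$ if $Q_j\subsetneq I_j$. Before each round, we discard the cubes that are disjoint from $I=I_1\times\cdots\times I_p$. A remaining cube with no open coordinate contains $I$, and hence $x$. We record such cubes and remove them from the list. Every undecided cube therefore meets $I$ and has an open coordinate.

Give an undecided cube with $u$ open coordinates the weight $2^u$, and let $\Psi$ be the total weight. Initially $\Psi\le N2^p$, and $\Psi\ge2$ as long as the list is non-empty.

For an undecided cube, coordinate $j$ is open exactly when the side of the cube is shorter than $I_j$. Consequently, *if $I_j$ is a longest one of $I_1,\dots,I_p$, then $j$ is open for every undecided cube.* Fix such a $j$.

For a dyadic interval $J\subseteq I_j$, let $\mu(J)$ be the total weight of the undecided cubes with $Q_j\subseteq J$. We have $\mu(I_j)=\Psi$, and $\mu$ vanishes on sufficiently short intervals. Hence there is a shortest $J$ with $\mu(J)>\Psi/2$. Compare $x_j$ with the midpoint of $J$, and then with the endpoint on the appropriate side. There are two cases.

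1. If $x_j\notin J$, discard all cubes with $Q_j\subseteq J$. The remaining weight is less than $\Psi/2$.
2. If $x_j$ lies in a half $J'$ of $J$, replace $I_j$ by $J'$. Every cube with $Q_j\not\subseteq J'$ is either discarded or loses the open coordinate $j$. Since $\mu(J')\le\Psi/2$, the remaining weight is at most
$$\mu(J')+\tfrac12\bigl(\Psi-\mu(J')\bigr)\le\tfrac34\Psi .$$

The list is thus empty after at most $\log_{4/3}(N2^p)\le\frac52(p+\log N)$ rounds. Each round uses two comparisons, and the initialization uses $2p$. ∎

Two special cases are classical. For cubes of equal size, the problem is multikey search [16]. For nested cubes with a common corner, it amounts to finding the largest of $p$ numbers by threshold queries [17]. The choice of $J$ above is a one-dimensional version of the centroid step of [15]. The weights and the longest-interval rule are what allow the bound to hold for every family of cubes.

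**Remark.** With merging, the size can be made nearly linear in $N$. Use the weights $b^u$ for a constant $b\ge2$, and let the two outcomes with $x_j\notin J$ share a vertex. There are $O(\log(Nb^p))$ rounds, and the three successors of a state have total weight at most $(1+2/b)\Psi$. Thus at most $(1+2/b)^\ell Nb^p$ states are unfinished after $\ell$ rounds. For every fixed $\gamma>0$, a suitable $b$ gives size $N^{1+\gamma}2^{O(p)}$ and cost $O(p+\log N)$, with constants depending on $\gamma$.

## 4 Robust Memorization with Low Computational Complexity

We need two geometric facts. The first is the covering estimate behind the bucketing method of [12].

**Lemma 1.** *Let $1\le\alpha\le\infty$ and $0<\eta\le1$. An $\ell_\alpha$ ball of radius $R>0$ is covered by at most $(22/\eta)^p$ dyadic cubes of $\ell_\alpha$ diameter at most $\eta R$. The cubes have a common side length that does not depend on the center of the ball.*

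*Proof.* Let $s$ be the power of two with $\eta R/2<sp^{1/\alpha}\le\eta R$. If $c$ is the center and $y$ is in the ball, then $\|y-c\|_1\le p^{1-1/\alpha}R<2ps/\eta$. Therefore
$$\sum_{j=1}^p\bigl|\lfloor y_j/s\rfloor-\lfloor c_j/s\rfloor\bigr|\le M:=\lfloor3p/\eta\rfloor .$$
The number of integer vectors with $\ell_1$ norm at most $M$ is at most $2^p\binom{M+p}{p}\le(8e/\eta)^p$. ∎

**Lemma 2.** *If three points lie within Euclidean distance $t$ of a point $z$, then two of them lie within distance $\sqrt3\,t$ of each other.*

*Proof.* For such points $c_1,c_2,c_3$, we have
$$\sum_{a<b}\|c_a-c_b\|^2=3\sum_a\|c_a-z\|^2-\Bigl\|\sum_a(c_a-z)\Bigr\|^2\le9t^2. \qquad ∎$$

Covering the balls finely enough to tell them all apart would make the cost depend on the gaps between them. By Lemma 2, a coarse cover already leaves only two possibilities, and a single neuron can decide between these.

**Theorem 2.** *Let $B_1,\dots,B_n\subset\mathbb R^p$ be pairwise disjoint Euclidean balls of arbitrary radii, and let $d_1,\dots,d_n\in\mathbb R^r$ be non-negative. There is a conditional network that outputs $d_i$ on all of $B_i$, for every $i$, and performs at most*
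$$42p+5\log n+r+2$$
*operations on any input.*

*Proof.* After enlarging the balls slightly, we may assume that their radii $R_i$ are positive. Cover each ball using Lemma 1 with $\eta=1/4$. This lists $N\le88^pn$ cubes. Theorem 1 finds those that contain $x$ with at most $40p+5\log n$ comparisons. If there are none, the output is arbitrary.

Otherwise, let $Q$ be the smallest listed cube that contains $x$, and let $\sigma$ be its diameter. Call $B_j$ a *candidate* if it meets $Q$ and $R_j\ge4\sigma$. The candidates depend only on $Q$, so they are known at each leaf of the search tree. If $x\in B_i$, then $x$ lies in a listed cube of diameter at most $R_i/4$. Thus $\sigma\le R_i/4$, and $B_i$ is a candidate.

Suppose that there are three candidates. Shrink each of them toward one of its points in $Q$ until its radius is $4\sigma$. The resulting balls are disjoint and still meet $Q$, so their centers are within $4.5\sigma$ of the center of $Q$. By Lemma 2, two centers are within $4.5\sqrt3\,\sigma<8\sigma$ of each other. This contradicts disjointness.

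Hence there are at most two candidates. If there are two, we test a hyperplane that strictly separates them, at a cost of $2p+2$. Producing the output takes $r$ more operations. ∎

When the noise is weak and there are few patterns, most coordinates can be ignored. We use the following case of the dual-set spectral sparsification lemma [18], in which the second set of vectors is the standard basis. If $V\subseteq\mathbb R^p$ is a subspace of dimension $m$ and $m<k\le p$, then there are weights $s_1,\dots,s_p\ge0$, at most $k$ of them non-zero, such that
$$\max_ts_t\le\bigl(1+\sqrt{p/k}\bigr)^2,\qquad\sum_ts_tv_t^2\ge\bigl(1-\sqrt{m/k}\bigr)^2\|v\|^2\quad\text{for all }v\in V.\tag{1}$$

**Corollary 1.** *Every dataset can be recalled $\rho$-robustly at cost $O(\rho^2p+\min\{n,p\}+\log n+r)$.*

*Proof.* Let $k=\lfloor16\rho^2p\rfloor+4n$. If $k>p$, apply Theorem 2 directly. Otherwise, apply (1) to the span $V$ of the differences $x_i-x_j$, and let $S$ be the support of the weights. For non-zero $v\in V$,
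$$\|v_S\|^2\ge\frac{k}{16p}\|v\|^2>\rho^2\|v\|^2 .$$
The balls of radius $\rho\delta/2$ thus remain disjoint after restriction to $S$, and we apply Theorem 2 in $\mathbb R^S$. In either case, the cost is $O(\min\{k,p\}+\log n+r)$. ∎

Theorem 1 also gives networks that behave meaningfully far from the patterns.

**Theorem 3.** *Let $1\le\alpha\le\infty$ and $0<\epsilon\le1$. For any $n$ distinct patterns, there is a conditional network that, on every $x\in\mathbb R^p$, performs $O(p\log(2/\epsilon)+\log n)$ operations and outputs an index $j$ with*
$$\|x-x_j\|_\alpha\le(1+\epsilon)\min_i\|x-x_i\|_\alpha .$$

*Proof.* All distances in this proof are $\ell_\alpha$ distances. Put $\Delta_{ij}=\|x_i-x_j\|_\alpha$. For every ordered pair $i\ne j$, cover the ball of radius $\Delta_{ij}/\epsilon$ around $x_i$ with dyadic cubes of diameter at most $\epsilon\Delta_{ij}/3$. By Lemma 1, this lists at most $n^2(66/\epsilon^2)^p$ cubes, which we search using Theorem 1. If no listed cube contains $x$, output $j=1$. Otherwise, let $Q$ be the smallest one that does, and output the index $j$ of a pattern nearest to the center of $Q$.

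Let $x_i$ be a pattern nearest to $x$, at distance $t$. If $\Delta_{ij}\le\epsilon t$, the triangle inequality proves the claim. Otherwise, $x$ lies in a cube listed for the pair $(i,j)$. Then $Q$ exists, and its diameter satisfies $\sigma\le\epsilon\Delta_{ij}/3$. Since $x$ is within $\sigma/2$ of the center of $Q$, the choice of $j$ gives $\|x-x_j\|_\alpha\le t+\sigma$. It follows that $3\sigma\le\epsilon\Delta_{ij}\le\epsilon(2t+\sigma)$, and hence $\sigma\le\epsilon t$. ∎

Taking $\epsilon=1-\rho$ gives $\|x_i-x_j\|_\alpha\le(3-\rho)\rho\delta/2<\delta$ whenever $\|x-x_i\|_\alpha\le\rho\delta/2$. Thus, for fixed $\rho<1$, the cost $O(p+\log n)$ is achievable when the noise and the separation are measured in any $\ell_\alpha$ norm. This remains true if $\delta$ is measured only between patterns with different outputs, as is common in the robust memorization literature.

The tree in Theorem 2 may have $2^{O(p)}n^5$ vertices. Merging removes the exponential dependence on $p$, at the price of a logarithmic factor when $p\ge\log^3n$.

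**Theorem 4.** *Let $q=p+\log^3n$. For every dataset with scalar outputs, there is a merging network of size $(np)^{O(1)}$ that outputs $d_i$ whenever $\|x-x_i\|<\delta/2$, and performs $O(q\log q)$ operations on any input.*

*Proof.* (Sketch) A fast orthogonal transform splits the input into blocks of $O(\log(np))$ coordinates, each of which keeps the patterns apart. The noise may ruin most blocks, but a constant fraction of them receive little more than their share of it. Theorem 1 produces two candidates per block, using a tree of polynomial size. The correct pattern is named by a constant fraction of the blocks, and halfspace tests identify it among the most frequent candidates. The complete proof is in Appendix A. ∎

## 5 Ultimate Computational Limits to Robust Recall

The converse results rest on the following lemma. Its second part is the argument of [3, Theorem 3], keeping track of the coordinates that are read.

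**Lemma 3.** *Suppose that a conditional network recalls a dataset with scalar outputs $\rho$-robustly at cost $T$.*

*(i) For every $z\in\mathbb R^p$, there is a set $S$ of at most $T$ coordinates such that all patterns with $\|(x_i-z)_S\|\le\rho\delta/2$ have the same desired output.*

*(ii) The patterns can be split into at most $2^T$ classes so that, on each class, the desired outputs agree with an affine function of at most $T$ coordinates.*

*Proof.* (i) Run the network on $z$, and take the longest initial sequence of neurons and tests whose cost is at most $T$. Let $S$ be the set of input coordinates used in this sequence. If $\|(x_i-z)_S\|\le\rho\delta/2$, let $y$ equal $z$ on $S$ and $x_i$ elsewhere. The network must output $d_i$ on $y$ within $T$ operations. Its run on $y$ is therefore exactly this initial sequence, with the same values. So $d_i$ does not depend on $i$.

(ii) For each pattern, record the outcome of every test, and whether the argument of every neuron is positive. The records have length at most $T$, and none is a proper prefix of another. Hence there are at most $2^T$ distinct records. Once the record is fixed, the output is an affine function of the coordinates read. ∎

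**Theorem 5.** *For all $n\ge2$, $p\ge1$, and $0\le\rho<1$,*
$$T(n,p,\rho)\in\Theta\bigl(\rho^2p+\min\{n,p\}+\log n\bigr).$$

*Proof.* The upper bound is Corollary 1. For the lower bound, write $T=T(n,p,\rho)$.

First take $x_i=(i,\dots,i)$ and $d_i=i^2$, so that $\delta=\sqrt p$. An affine function agrees with at most two desired outputs, so Lemma 3(ii) gives $T\ge\log n-1$. In Lemma 3(i) with $z=x_1$, the pattern $x_2$ must violate the inequality. Therefore $T\ge|S|>\rho^2p/4$.

Next take a dataset with distinct outputs that contains the origin and $\min\{n-1,p\}$ standard basis vectors. In Lemma 3(i) with $z=0$, the set $S$ must contain the support of each of these vectors. Thus $T\ge\min\{n-1,p\}\ge1$. The three bounds together prove the claim. ∎

At $\rho=0$, this settles the worst-case dependence on the input dimension left open in [3]. For $n\ge p$, it shows that tolerating the largest possible noise costs only a constant factor more than exact recall, in the worst case.

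The term $\min\{n,p\}$ comes from patterns that differ in very few coordinates. For typical data it disappears.

**Theorem 6.** *Let $n\ge2$, $p\le e^n$, and $0\le\rho<1$. Let the patterns be standard Gaussian vectors and the desired outputs be uniform on $[0,1]$, all independent. With probability at least $1-2/n$, the smallest cost of $\rho$-robust recall is $\Theta(\rho^2p+\log n)$.*

*Proof.* (Sketch) The first $O(\rho^2p+\log n)$ coordinates keep the balls disjoint, so Theorem 2 applies to them. Conversely, the noise can erase any set of fewer than $\rho^2p/64$ coordinates in at least two patterns. The details are in Appendix B. ∎

For such data, the logarithmic cost of [3] survives exactly up to noise levels of order $\rho=\sqrt{(\log n)/p}$.

Finally, Theorem 2 depends on the shape of the noise. Suppose that the noise is bounded in a subspace $V$ and unrestricted in $V^\perp$. Projecting onto $V$ and applying Theorem 2 costs $O(p^2+\log n)$ operations, and the quadratic term cannot be avoided. In particular, no method for locating a point among general disjoint convex sets can match Theorem 2. Below, $P_V$ denotes the orthogonal projection onto $V$.

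**Theorem 7.** *Let $p=2m$. There are a subspace $V$ and patterns $x_0,\dots,x_m$ with binary desired outputs such that the sets $C_i=\{x:\|P_V(x-x_i)\|\le1\}$ are disjoint, and every conditional network that outputs $d_i$ on each $C_i$ performs more than $p^2/36$ operations on some point of these sets.*

*Proof.* (Sketch) Far from the origin along $V^\perp$, only linear forms belonging to $V$ are informative. The network needs $\Omega(p)$ independent such forms. For generic $V$, a dimension count shows that computing them takes $\Omega(p^2)$ weights. See Appendix C. ∎

## 6 Conclusions and Discussions

We have determined the number of operations that a conditional network needs to recall a pattern from a noisy copy. Up to a constant factor, it never exceeds the cost of reading the input plus the cost of one binary search. This holds for arbitrary disjoint Euclidean balls, and also for approximate nearest neighbors of fixed accuracy on the whole input space.

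Three questions remain open. First, we do not know whether polynomial size and cost $O(p+\log n)$ can be achieved together. Theorem 4 loses a logarithmic factor in high dimension, and the exponent in its size bound is large. Second, our bound for $\ell_\infty$ noise grows as $\rho\to1$, because many cubes can nearly touch at one point. Third, our networks use explicit tests. It would be interesting to obtain the same bound for the number of active weights of an ordinary ReLU network, in the sense of [3].

## A Proof of Theorem 4

We rescale so that $\delta=2$. The randomized Hadamard transform in Step 1 follows [19]. The idea of searching every block, so that no noise vector can defeat the reduction, comes from nearest neighbor search without false negatives [20, 21].

**Step-1: Splitting the input into blocks.** Let $\bar q\ge p$ be the smallest power of two such that $\bar q\ge14400\Lambda^3$, where $\Lambda=\ln(4n^2\bar q)$. Then $\bar q\in O(q)$. Let $k$ be the power of two in $[1200\Lambda,2400\Lambda)$, and put $m=\bar q/k$. Pad all vectors with zeros to length $\bar q$.

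We construct an orthogonal map $U$, with output divided into $m$ blocks of length $k$, such that
$$m\,\|(U(x_i-x_j))_b\|^2\ge0.9\,\|x_i-x_j\|^2\quad\text{for all }i,j\text{ and all blocks }b.\tag{2}$$
Fix a unit vector $v$ and apply the following three random maps.

First, multiply the coordinates by independent random signs and apply the normalized Walsh–Hadamard transform. By Hoeffding's inequality, all squared coordinates are then at most $2\Lambda/\bar q$, except with probability $2\bar qe^{-\Lambda}$.

Second, permute the coordinates at random and arrange them in a $k\times m$ array with rows $u_1,\dots,u_k$. Each $\|u_a\|^2$ has mean $1/k$. The Chernoff bound applies to sampling without replacement [22, Theorem 4]. Given success of the first stage, it yields
$$\Pr\bigl(\|u_a\|^2>2/k\bigr)\le\exp\bigl(-\bar q/(6k\Lambda)\bigr)\le e^{-\Lambda}.$$

Third, apply fresh random signs to all entries, followed by the normalized Walsh–Hadamard transform on each row. The blocks are the columns of the result. Condition on success of the first two stages. For a fixed column $b$, we have $m\|(Uv)_b\|^2=\sum_aY_a$, where the variables $Y_a=(\sum_t\pm u_{a,t})^2$ are independent. They satisfy
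$$\sum_a\mathbb EY_a=1,\qquad\sum_a\mathbb EY_a^2\le3\sum_a\|u_a\|^4\le6/k .$$
Using $e^{-y}\le1-y+y^2/2$ for $y\ge0$, and taking $\lambda=k/60$, we get
$$\Pr\Bigl(\sum_aY_a<0.9\Bigr)\le e^{0.9\lambda}\,\mathbb Ee^{-\lambda\sum_aY_a}\le e^{-0.1\lambda+3\lambda^2/k}=e^{-k/1200}\le e^{-\Lambda}.$$

Over all normalized differences of patterns, the total failure probability is at most $\frac{n^2}{2}(2\bar q+k+m)e^{-\Lambda}\le\frac12$. We fix a map $U$ satisfying (2), so that the network is deterministic. It computes the vectors $y_b=\sqrt m\,(Ux)_b$ in $O(\bar q\log\bar q)$ operations.

**Step-2: Two candidates per block.** Put $c_{b,i}=\sqrt m\,(Ux_i)_b$. By (2), $\|c_{b,i}-c_{b,j}\|^2\ge3.6$ for $i\ne j$. In each block, cover the $n$ balls of radius $1.05$ around the points $c_{b,i}$ using Lemma 1 with $\eta=1/30$. The cubes have a common side, so at most one of them contains $y_b$.

A cube meets at most two of these balls. Otherwise, three centers would lie within $1.07$ of its center, and Lemma 2 would give a squared distance of at most $3(1.07)^2<3.6$.

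We locate $y_b$ using Theorem 1 and write the indices of the balls that meet its cube into two variables. Missing indices are filled in arbitrarily. The branches then rejoin, and we proceed to the next block. There are at most $660^kn\in2^{O(k)}$ cubes per block. Each search therefore has cost $O(k)$ and size $2^{O(k)}=(np)^{O(1)}$. The total cost is $O(\bar q)$.

**Step-3: Selecting the pattern.** Suppose that $\|x-x_i\|<1$. Since $U$ is orthogonal,
$$\frac1m\sum_{b=1}^m\|y_b-c_{b,i}\|^2=\|x-x_i\|^2<1 .$$
Hence at least $(1-1.05^{-2})m>m/11$ blocks satisfy $\|y_b-c_{b,i}\|\le1.05$. Each of these blocks writes down $i$. Thus $i$ occupies more than a $1/22$ fraction of the list of $2m$ indices.

The Misra–Gries algorithm with $21$ counters [23] scans a list once and returns at most $21$ items, including every item with frequency above $1/22$. It uses a constant number of comparisons and counter updates per entry. A merging network implements it with size and cost $O(m)$.

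We finish with an elimination tournament among the returned indices. For a match between $a$ and $a'$, we branch on their values using $O(\log n)$ comparisons, test the bisecting hyperplane of $x_a$ and $x_{a'}$, and keep the index of the nearer pattern. A match has cost $O(p+\log n)$ and size $O(n^2p)$, and there are at most $20$ matches. Since $x_i$ is strictly nearer to $x$ than every other pattern, $i$ wins. A last binary search on the winning index outputs $d_i$. ∎

## B Proof of Theorem 6

We use the standard bounds $\Pr(\chi_k^2\le k/2)\le e^{-k/16}$ and $\Pr(\chi_k^2\ge2k+3t)\le e^{-t}$. Each of the four exceptional events below has probability at most $1/(2n)$.

**Step-1: Achievability.** Let $k=\lceil10\rho^2p+48\ln n\rceil$. If $k\ge p$, Theorem 2 gives the result. Otherwise, let $S$ consist of the first $k$ coordinates. Except with probability $\frac{n^2}{2}e^{-k/16}$, all pairs of patterns satisfy $\|(x_i-x_j)_S\|^2>k$. Except with probability $e^{-p}$, we have $\delta^2\le\|x_1-x_2\|^2\le10p$. Hence $\|(x_i-x_j)_S\|>\rho\delta$ for all $i\ne j$, and Theorem 2 applies in $\mathbb R^S$ at cost $O(k)$.

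**Step-2: Converse.** Suppose that cost $T$ is achievable. Almost surely, the desired outputs are distinct, and for every set $S$, no $|S|+2$ of them agree with an affine function of the coordinates in $S$. Indeed, such an agreement confines those outputs to a proper subspace of $\mathbb R^{|S|+2}$. Lemma 3(ii) gives $n\le2^T(T+1)\le4^T$, so $T\ge\frac12\log n$. This suffices if $p<48\ln n$.

Now let $p\ge48\ln n$. Except with probability $\frac{n^2}{2}e^{-p/16}$, we have $\delta^2>p$. Except with probability $pe^{-2n}\le e^{-n}$, every coordinate $t$ satisfies $\sum_ix_{i,t}^2\le8n$. Take $S$ from Lemma 3(i) with $z=0$. At most one pattern has $\|(x_i)_S\|\le\rho\delta/2$, so
$$(n-1)\frac{\rho^2p}{4}\le\sum_{i=1}^n\|(x_i)_S\|^2\le8nT .$$
Therefore $T\ge\rho^2p/64$. ∎

## C Proof of Theorem 7

Let $V$ be an $m$-dimensional subspace, to be chosen in Step 2, with orthonormal basis $v_1,\dots,v_m$. Put $x_0=0$ and $d_0=0$. For $i\ge1$, put $x_i=3v_i$ and $d_i=1$. The sets $C_i$ are disjoint. Let $w=\lfloor m/9\rfloor+1$, and suppose that a network is correct on these sets at cost at most $T=wm-1$.

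**Step-1: One path computes $w$ independent forms in $V$.** The *record* of an input lists the signs, in $\{-,0,+\}$, of the arguments of the neurons and of the differences examined by the tests. Along a fixed record, each of these quantities is an affine function $a^Tx+b$ of the input. Only finitely many gradients $a$ occur in the network. We can thus choose $z\in V^\perp$ with $a^Tz\ne0$ for every such $a\notin V$.

For all sufficiently large $t$, the inputs $tz\in C_0$ have the same record. Let $W$ be the span of the gradients along this record that belong to $V$.

Suppose that $\|P_Wx_i\|\le1$ for some $i\ge1$. Then $y=tz+x_i-P_Wx_i$ belongs to $C_i$. An affine function with gradient in $W$ has the same value at $y$ and at $tz$. For large $t$, each of the other affine functions along the record has the sign of $a^Tz$ at both points. By induction along the run, $y$ and $tz$ have the same record. The output neuron is zero at $tz$, so it is zero at $y$, contradicting $d_i=1$. Therefore
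$$9\dim W=\sum_{i=1}^m\|P_Wx_i\|^2>m,$$
and $\dim W\ge w$.

**Step-2: Choosing $V$.** A path of cost at most $T$ has at most $T$ weights. There are finitely many possibilities for its wiring, its record, and a choice of $w$ gradients along it. For each possibility, the chosen gradients are polynomial functions of the weights. When they are independent, the $m$-dimensional subspaces containing them form a family of dimension $(m-w)m$.

By Step 1, every $V$ that admits such a network lies in a finite union of semialgebraic sets of dimension at most $T+(m-w)m=m^2-1$. The set of all $m$-dimensional subspaces of $\mathbb R^{2m}$ has dimension $m^2$, so we can choose $V$ outside this union. For this $V$, every correct network has cost at least $wm>p^2/36$. ∎
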